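# A Square-Summability Law for the Action-Averaged Critic in Multi-objective Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent distributed algorithm for multi-objective multi-agent reinforcement learning (MOMARL) gives each agent one temporal-difference (TD) critic per objective. This critic predicts the total reward of the agent's $\kappa$-hop neighborhood from the state of the same neighborhood. The gradient it targets is exponentially accurate in $\kappa$. We determine the accuracy of the gradient it actually delivers, with tabular features and unlimited data. The bias need not decay at all, but it obeys a constraint across radii: divided by the size of the neighborhood's boundary, it is square-summable in $\kappa$. Conversely, every square-summable profile occurs as a lower bound. Hence the worst-case bias at the best radius up to $K$ is $\Theta(K^{-1/2})$ on a path and $\Theta(1)$ on a planar grid. On the grid, a single instance drives the algorithm to the worst policy in every objective at all these radii. Finally, we show that shrinking the reward radius repairs the critic optimally. From $n$-step transitions of the $\kappa$-hop neighborhood on a $D$-dimensional grid, the minimax gradient error is $\Theta(\kappa^{D-1}\gamma^{(\kappa+n)/2})$.

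## 1 Introduction

Scalable reinforcement learning on networks rests on exponential decay: the value of one agent's reward depends only weakly on distant states. Qu et al. (2022) therefore learn a separate critic for each agent's reward, centered at that agent, and obtain a gradient error exponentially small in the radius. The same design is used by Lin et al. (2021), and recently for continuous spaces (Wang et al., 2026) and average rewards (Zhang et al., 2026).

The distributed MOMARL algorithm of Anonymous (n.d.) is more economical. Agent $i$ learns an *action-averaged $Q$-function* for the sum of all rewards within distance $\kappa$, using its own action and the states within distance $\kappa$. The exact function gives an exponentially accurate gradient, and the error of the learned critic is left as a term in the convergence bound. However, rewards at distance $\kappa$ depend on unobserved states after only one step. The closest estimate, Lemma 4.1 of Zhou et al. (2023), decays with the difference between the state radius and the reward radius, which here is zero. This does not show that the gradient is inaccurate, since agent $i$ needs more than $\kappa$ steps to influence those rewards.

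Work on partial observability does not settle the matter either. Aliasing displaces TD fixed points (Singh et al., 1994; Tsitsiklis & Van Roy, 1997), enters actor-critic bounds as an additive error (Cayci et al., 2024; Lambrechts et al., 2025), and can lead to inferior policies (Young & Sutton, 2020; Gözel, 2026). Such estimates treat one observation map at a time. They do not tell us whether, on a given network problem, some radius must be good.

We therefore ask: *Can the gradient of the action-averaged critic be made accurate by choosing the radius, and how does the answer depend on the network?* Our contributions are as follows.

1. We prove a square-summability law for the bias across radii, independent of the number of agents, the state spaces and the mixing time, together with a converse (Theorems 1 and 2). A randomly chosen radius is accurate on a path. On a planar grid, all radii can fail simultaneously.

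2. We show that the failure can persist throughout training. For any objective weights, the algorithm can converge to the policy that minimizes every objective, with a loss independent of the network size and the radius (Theorem 3).

3. We determine the best accuracy obtainable from $n$-step neighborhood transitions on paths and grids. The same critic attains it once the reward radius is reduced to $\lfloor(\kappa+n)/2\rfloor$ (Theorem 4).

Table 1 lists the main notation.

Table 1: Symbols.

| Symbol | Meaning |
| --- | --- |
| $d(j)$ | Distance from the fixed agent $i$ to agent $j$ |
| $x_t$ | State of the $\kappa$-hop neighborhood $\mathcal N_i^\kappa$ at time $t$ |
| $\nabla J_{\kappa'}$ | Gradient for the rewards within distance $\kappa'$ |
| $g_{\kappa,\kappa',n}$ | Gradient from the $n$-step critic with state radius $\kappa$ and reward radius $\kappa'$ |
| $\mathcal B_\kappa$ | Bias of the original critic |
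| $\beta_\kappa,\ b_\kappa$ | Upper and lower measures of boundary size |

## 2 Problem Formulation and Preliminaries

### 2.1 Model of the MOMARL problem

There are $N$ agents on a connected graph $\mathcal G$, and $M$ objectives.

**States and transitions**: Agent $j$ has finite state and action spaces. Given the global state and action, the next local states are independent, with laws $\mathcal P_j(\cdot\mid s_{\mathcal N_j^1},a_j)$. Neighborhoods include their center.

**Policy**: Agents act independently according to tabular softmax policies $\pi_{\theta_j}(a_j\mid s_j)$.

**Objectives**: Objective $m$ has discount factor $\gamma_m\in(0,1)$ and rewards $|r_j^m(s_j,a_j)|\le1$. For an initial distribution $\rho$,
$$J^m(\theta)=\frac1N\,\mathbb E_\rho\sum_{t\ge0}\gamma_m^t\sum_jr^m_{j,t}.$$

Outside Section 4 we fix an agent $i$ and an objective, and drop $m$. We also multiply values and gradients by $N$, so that a true gradient is $O(1)$ on a grid. We write $\nabla J$ for the rescaled gradient with respect to $\theta_i$, with $\rho$ held fixed.

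### 2.2 Preliminaries on the critic

Let $R_t^{\kappa'}=\sum_{d(j)\le\kappa'}r_{j,t}$ and $\psi_t=\nabla_{\theta_i}\log\pi_{\theta_i}(a_{i,t}\mid s_{i,t})$. With $d_\rho$ the discounted visitation distribution, put
$$\nabla J_{\kappa'}=\frac1{1-\gamma}\mathbb E_{s_0\sim d_\rho}\Big[\psi_0\sum_{t\ge0}\gamma^tR_t^{\kappa'}\Big].\tag{1}$$
This is the approximated policy gradient of Anonymous (n.d.). The policy gradient theorem (Sutton et al., 2000) states that $\nabla J=\nabla J_\infty$.

For $\kappa'\le\kappa$, the fixed point of tabular $n$-step TD is the solution of
$$q(x,a)=\mathbb E\Big[\sum_{t<n}\gamma^tR_t^{\kappa'}+\gamma^nq(x_n,a_{i,n})\ \Big|\ x_0=x,\ a_{i,0}=a\Big].\tag{2}$$
The expectation is over a stationary trajectory of the policy that trains the critic. By contraction, the solution is unique on the support of $(x_0,a_{i,0})$. The actor receives
$$g_{\kappa,\kappa',n}=\frac1{1-\gamma}\mathbb E_{s_0\sim d_\rho}\big[\psi_0\,q(x_0,a_{i,0})\big].\tag{3}$$

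The original algorithm has $\kappa'=\kappa$ and $n=1$. (Its printed update multiplies the TD error by the next feature vector; we read it as standard TD(0).) We define its **bias** as
$$\mathcal B_\kappa=\|g_{\kappa,\kappa,1}-\nabla J_\kappa\|_2 .$$

**Assumption 1** *The critic is trained on a stationary trajectory of $\pi_\theta$ with state law $\mu$, and $\rho=\mu$.*

Sections 3 and 5 use Assumption 1, and Section 4 does not. The assumption removes distribution shift. Under it, tabular regression on full returns would have zero bias, so $\mathcal B_\kappa$ is caused entirely by bootstrapping.

## 3 Bias of the Action-Averaged Critic

We first bound the biases at all radii jointly, and then construct instances that match the bound.

### 3.1 A square-summability law

Define the discounted boundary size $\beta_\kappa=\sum_{d(j)\le\kappa}\gamma^{\kappa-d(j)}$.

**Theorem 1** *For every instance and policy satisfying Assumption 1,*
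$$\sum_{\kappa\ge1}\Big(\frac{\mathcal B_\kappa}{\beta_\kappa}\Big)^2\le\frac{(1+\gamma)\gamma^4}{(1-\gamma)^5}.\tag{4}$$

The proof is in Appendix A.2. Standard TD estimates bound each term of (4) by a constant, whereas the theorem bounds the whole series. The reason is that bias at radius $\kappa$ requires the states at distance $\kappa+1$ to reveal something new about agent $i$'s past actions. These increments of information are orthogonal across radii.

### 3.2 Matching instances

Fix a connected component $C$ of $\mathcal G-i$. Let $b_\kappa$ count the agents of $C$ at distance $\kappa$ from $i$ that have a neighbor at distance $\kappa+1$. Let $K$ satisfy $b_K\ge1$, which implies $b_\kappa\ge1$ for $1\le\kappa\le K$.

**Theorem 2** *Let $c_1,\dots,c_K\ge0$ satisfy $\sum_\kappa c_\kappa^2\le1/2$. There is an instance on $\mathcal G$, in which agent $i$ has two states and two actions, such that under the uniform policy and Assumption 1,*
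$$\nabla J=\nabla J_\kappa=0\quad\text{and}\quad\mathcal B_\kappa\ge\frac{\gamma^2}{16(1-\gamma)}\,b_\kappa c_\kappa\qquad\text{for all }1\le\kappa\le K.$$

The proof is in Appendices A.3 and A.4. Agent $i$'s state is a sensor reading, correlated with rewards that are about to enter the neighborhood. Its action can overwrite the reading. Because TD joins one-step transitions together, it concludes that writing a favorable reading produces those rewards two steps later, however far away they are.

**Corollary 1** *For every nonempty $I\subseteq\{1,\dots,K\}$,*
$$\frac{\gamma^2}{23(1-\gamma)}\Big(\sum_{\kappa\in I}b_\kappa^{-2}\Big)^{-1/2}\le\ \sup\ \min_{\kappa\in I}\mathcal B_\kappa\ \le\frac{\sqrt2\,\gamma^2}{(1-\gamma)^{5/2}}\Big(\sum_{\kappa\in I}\beta_\kappa^{-2}\Big)^{-1/2},$$
*where the supremum is over instances on $\mathcal G$ and policies. The upper bound also holds for the root-mean-square bias when $\kappa\in I$ is drawn with probability proportional to $\beta_\kappa^{-2}$.*

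Thus, on families of networks with $\beta_\kappa=O(b_\kappa)$, tuning the radius guarantees vanishing bias exactly when $\sum_\kappa b_\kappa^{-2}$ diverges. In the worst case, a random radius is as good, up to a constant, as one chosen with full knowledge of the instance.

By the *$D$-dimensional grid* we mean $\{-K-1,\dots,K+1\}^D$ with $i$ at the origin. There, $b_\kappa$ and $\beta_\kappa$ are both $\Theta(\kappa^{D-1})$ for $\kappa\le K$, which gives Table 2.

Table 2: Worst-case bias. Constants depend only on $\gamma$ and $D$.

| Network | Prescribed radius $\kappa$ | Best radius in $[1,K]$ | Best radius in $[K/2,K]$ |
| --- | --- | --- | --- |
| Path ($D=1$) | $\Theta(1)$ | $\Theta(K^{-1/2})$ | $\Theta(K^{-1/2})$ |
| Grid, $D\ge2$ | $\Theta(\kappa^{D-1})$ | $\Theta(1)$ | $\Theta(K^{D-3/2})$ |

In Theorem 2, the agents other than $i$ have large state spaces. For a prescribed radius on a path, three bits per agent suffice (Remark 1 in Appendix A.3).

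## 4 Convergence to the Worst Policy

We next follow the algorithm through training. Its infinite-sample form is
$$\theta_{t+1}=\theta_t+\alpha_t\sum_{m=1}^M\lambda_t^m\,g^m(\theta_t),\qquad\alpha_t\ge0,\quad\sum_t\alpha_t=\infty,\tag{5}$$
where $g^m$ stacks the agents' vectors $g_{\kappa,\kappa,1}$ for objective $m$. The distribution $\rho$ is fixed. The weights $\lambda_t$ are arbitrary points of the simplex, so they may come from the consensus protocol. The critics may be trained under any local policies with positive action probabilities, including $\varepsilon$-exploration. Put $\gamma_{\min}=\min_m\gamma_m$.

**Theorem 3** *Fix the discount factors.*

*(i) For every $K$, there is one instance on the planar grid such that, for every $1\le\kappa\le K$ and every initialization, the policies generated by (5) converge to the unique policy minimizing every objective.*

*(ii) For every $\kappa\ge1$ and every two-dimensional torus of even side at least $2\kappa+4$, there is an instance with the same conclusion at radius $\kappa$. In this instance, one policy improves on the limit by $\gamma_{\min}^2/(16(1-\gamma_m))$ in every normalized objective $J^m$.*

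The proof is in Appendix A.5. Part (i) uses one agent with a choice of actions, and part (ii) uses half of the agents. The theorem is consistent with the convergence bound of Anonymous (n.d.), which contains the critic error as an additive term. It shows that this error can determine the outcome even with the richest features.

## 5 Optimal Choice of the Reward Radius

A margin between the predicted rewards and the unobserved states removes the failure. This is the mechanism behind the bounds of Qu et al. (2022) and Zhou et al. (2023), and multi-step returns are a known way to reduce aliasing (Cayci et al., 2024). We show that the right combination of the two cannot be improved.

An *$(n,\kappa)$-estimator* is any function of the graph, the policy, the discount factor, and the stationary joint law of the states, actions and rewards in $\mathcal N_i^\kappa$ at times $0,\dots,n$. Examples include (3) and any deterministic infinite-data limit of a method, model-based or not, trained on independent segments of this form.

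Fix a component $C'$ of $\mathcal G-\mathcal N_i^\kappa$. Let $W$ be the union of all shortest paths from $i$ to agents of $C'$ at distance $\kappa+1$. Let $w_k$ count the agents of $W$ at distance $k$.

**Theorem 4** *Suppose Assumption 1 holds and $1\le n\le\kappa+1$. Put $\kappa'=\lfloor(\kappa+n)/2\rfloor$ and $\ell=\lceil(\kappa+n)/2\rceil$.*

*(i) For every instance and policy,*
$$\|g_{\kappa,\kappa',n}-\nabla J\|_2\le(1-\gamma)^{-5/2}\sum_j\gamma^{1+\max\{d(j),\ \kappa+n-d(j)\}}.$$

*(ii) Every $(n,\kappa)$-estimator of $\nabla J$ has error at least $w_\ell\gamma^{\ell+1}/(6(1-\gamma))$ on some instance on $\mathcal G$.*

*On the $D$-dimensional grid with $1\le\kappa\le K$, both bounds are $\Theta(\kappa^{D-1}\gamma^{(\kappa+n)/2})$.*

The proof is in Appendix A.6. For one-step TD, each agent should therefore sum rewards over half of its observation radius. The resulting exponent is $\kappa/2$, and no other use of one-step data improves it. Recovering the exponent $\kappa$ requires segments of length $\kappa-O(1)$.

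## 6 Conclusions

The bias of the action-averaged critic is governed by square-summability across radii. Choosing the radius suffices on paths and can fail on planar grids, while reducing the reward radius gives the optimal exponential rate on both. Our results concern TD fixed points, the upper bounds assume stationary sampling, and the powers of $1/(1-\gamma)$ are not matched. It remains open whether all radii can fail on the planar grid with local state spaces of bounded size.

## References

Anonymous. Distributed algorithm for multi-objective multi-agent reinforcement learning. Manuscript, n.d.

S. Cayci, N. He, and R. Srikant. Finite-time analysis of natural actor-critic for POMDPs. *SIAM Journal on Mathematics of Data Science*, 2024.

I. Gözel. Learning suffers more than the policy class under partial observability: A closed-form analysis. arXiv:2608.07228, 2026.

S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 1948.

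G. Lambrechts, D. Ernst, and A. Mahajan. A theoretical justification for asymmetric actor-critic algorithms. *ICML*, 2025.

Y. Lin, G. Qu, L. Huang, and A. Wierman. Multi-agent reinforcement learning in stochastic networked systems. *NeurIPS*, 2021.

G. Qu, A. Wierman, and N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.

S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. *ICML*, 1994.

R. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 2000.

J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.

D. Wang, P. Dai, W. Yu, and W. Ren. Scalable policy optimization for networked multi-agent reinforcement learning with continuous state-action spaces. arXiv:2607.18554, 2026.

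K. Young and R. Sutton. Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning. arXiv:2010.15268, 2020.

Y. Zhang, Y. Murthy, L. Shi, and A. Wierman. Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies. arXiv:2611.04072, 2026.

Z. Zhou, Z. Chen, Y. Lin, and A. Wierman. Convergence rates for localized actor-critic in networked Markov potential games. *UAI*, 2023. arXiv:2303.04865.

## A Appendix

### A.1 Preliminary lemmas

Under Assumption 1, $d_\rho=\mu$. Extend the stationary trajectory to all $t\in\mathbb Z$, and write $\|\cdot\|$ for the $L^2$ norm. The state transition operator $P$ is a contraction of $L^2(\mu)$. Let $\Pi_\kappa$ be conditional expectation given $s_{\mathcal N_i^\kappa}$, and let $\Pi_\kappa^\perp$ be the complementary orthogonal projection. Put
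$$\bar r_j(s_j)=\sum_a\pi_{\theta_j}(a\mid s_j)r_j(s_j,a),\qquad\bar r=\sum_{d(j)\le\kappa'}\bar r_j,\qquad V=\sum_{t\ge0}\gamma^tP^t\bar r .$$

**Lemma 1** *(a) $\|\Pi_\kappa^\perp V\|\le(1-\gamma)^{-1}\sum_{d(j)\le\kappa'}\gamma^{\kappa+1-d(j)}$.*

*(b) The scores $\psi_t$ are pairwise orthogonal, and $\|\psi_t\|\le1$.*

*(c) $\mathbb E[\psi_0r_{j,t}]=0$ for $j\ne i$ and $0\le t\le d(j)$.*

**Proof.** (a) Since transitions and policies are local, $P^t\bar r_j$ depends only on states within distance $t$ of $j$. Hence $\Pi_\kappa^\perp P^t\bar r_j=0$ for $t\le\kappa-d(j)$. Every other term has norm at most one, and we sum the geometric series.

(b) Given $s_t$ and the past, $\psi_t$ has mean zero. Its conditional second moment is $1-\sum_a\pi_{\theta_i}(a\mid s_{i,t})^2\le1$.

(c) Given $s_0$, the action $a_{i,0}$ is independent of the other agents' actions and next states. This covers $t=0$. For $1\le t\le d(j)$, the expectation equals $\mathbb E[\psi_0(P^{t-1}\bar r_j)(s_1)]$, and $P^{t-1}\bar r_j$ does not depend on agent $i$'s state. $\square$

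**Lemma 2** *Let $q$ solve (2). Put $v(s)=\sum_a\pi_{\theta_i}(a\mid s_i)q(s_{\mathcal N_i^\kappa},a)$, $e=v-V$ and $\omega=\|\Pi_\kappa^\perp V\|$. Then*
$$(1-\gamma)(g_{\kappa,\kappa',n}-\nabla J_{\kappa'})=\gamma^n\,\mathbb E[\psi_0e(s_n)],\tag{6}$$
$$\Pi_\kappa e=\gamma^n\Pi_\kappa P^ne,\qquad\|e\|\le\frac{\omega}{\sqrt{1-\gamma^{2n}}},\qquad\|\gamma^nP^ne-e\|\le(1+\gamma^n)\omega.\tag{7}$$

**Proof.** The score $\psi_0$ is a function of $(x_0,a_{i,0})$. Multiplying (2) by $\psi_0$, taking expectations and comparing with (1) gives (6).

Averaging (2) over the action gives $v=\Pi_\kappa(V+\gamma^nP^ne)$, which is the first relation in (7). Also $\Pi_\kappa^\perp e=-\Pi_\kappa^\perp V$. The usual projection argument (cf. Tsitsiklis & Van Roy, 1997) now gives
$$\|e\|^2=\|\Pi_\kappa e\|^2+\omega^2\le\gamma^{2n}\|e\|^2+\omega^2 .$$
Furthermore,
$$\|\gamma^n\Pi_\kappa^\perp P^ne\|^2\le\gamma^{2n}\|e\|^2-\|\Pi_\kappa e\|^2\le\gamma^{2n}\omega^2.$$
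The last bound in (7) follows because $\gamma^nP^ne-e=\gamma^n\Pi_\kappa^\perp P^ne-\Pi_\kappa^\perp e$. $\square$

### A.2 Proof of Theorem 1

Take $n=1$ and $\kappa'=\kappa$, and consider the Bellman residual
$$\delta_\kappa=\bar r+\gamma Pv-v=\gamma Pe-e .$$
By locality, it depends only on $s_{\mathcal N_i^{\kappa+1}}$. Lemmas 1(a) and 2 give
$$\Pi_\kappa\delta_\kappa=0,\qquad\|\delta_\kappa\|\le\frac{(1+\gamma)\gamma}{1-\gamma}\beta_\kappa.\tag{8}$$
Substitute $e=-\sum_{t\ge0}\gamma^tP^t\delta_\kappa$ into (6) and shift time:
$$(1-\gamma)(g_{\kappa,\kappa,1}-\nabla J_\kappa)=-\sum_{t\ge1}\gamma^t\,\mathbb E[\psi_0\delta_\kappa(s_t)]=-\mathbb E[Z\,\delta_\kappa(s_0)],\qquad Z=\sum_{t\ge1}\gamma^t\psi_{-t}.$$
The random vector $Z$ does not depend on $\kappa$. By Lemma 1(b), $\|Z\|^2\le\gamma^2/(1-\gamma^2)$.

Let $Z_\kappa=\mathbb E[Z\mid s_{\mathcal N_i^\kappa,0}]$, which is a martingale in $\kappa$. Since $\delta_\kappa$ depends only on the $(\kappa+1)$-hop state and $\Pi_\kappa\delta_\kappa=0$,
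$$\mathbb E[Z\delta_\kappa(s_0)]=\mathbb E[(Z_{\kappa+1}-Z_\kappa)\delta_\kappa(s_0)].$$
The Cauchy–Schwarz inequality and (8) yield
$$\frac{\mathcal B_\kappa}{\beta_\kappa}\le\frac{(1+\gamma)\gamma}{(1-\gamma)^2}\|Z_{\kappa+1}-Z_\kappa\|.$$
Squaring, summing and using $\sum_\kappa\|Z_{\kappa+1}-Z_\kappa\|^2\le\|Z\|^2$ proves (4). $\square$

### A.3 The sensor construction

The parameters are a set $I\subseteq\{1,\dots,K\}$, numbers $c_k\in(0,1]$ for $k\in I$, and a cost $\eta\in[0,1]$. Indices $k$ range over $I$, and all bits take values in $\{\pm1\}$. Only agent $i$ has a choice of action, denoted $a_t\in\{\pm1\}$. Agents outside $C\cup\{i\}$ have a single state. Unspecified rewards are zero.

**Packets**: The packets $\xi_t=(\sigma_t,(f_t^k)_k)$ are i.i.d. The bit $\sigma_t$ is uniform. Given $\sigma_t$, the bits $f_t^k$ are independent with means $c_k\sigma_t$.

**Distribution**: Choose a neighbor $h\in C$ of $i$ and a spanning tree of $C$ rooted at $h$. Let $L$ exceed its depth. At time $t$, an agent of depth $p$ stores the list $(\xi_{t+1},\dots,\xi_{t+L-p})$. In each step it drops its first entry and appends its parent's last entry. The root appends a fresh packet. In particular, $\xi_t$ has left all lists by time $t$.

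**Rewards**: At time $t$, each agent of $C$ at distance $k+1$ from $i$ also stores $f_t^k$, kept from the packet it just dropped. Each of the $b_k$ agents at distance $k$ with such a neighbor copies this bit. It thus stores $f_{t-1}^k$ at time $t$, and receives it as its reward.

**Sensor**: Agent $i$'s state is a bit $z_t$, and its reward is $-\eta a_t$. According to a fair coin, $z_{t+1}$ is either $\sigma_{t+1}$, read from $h$, or $a_t$. Agent $h$ also stores $z_{t-1}$.

These transitions have the form required in Section 2.1. The stationary law is unique under every policy, because $z$ is reset with probability $1/2$ per step and the other coordinates have finite memory. Its support is the same for all policies with positive action probabilities. Let $\rho$ be the stationary law under the uniform policy.

**Lemma 3** *Let $\kappa\in I$. Let the actor use $\pi$, and train the critic under $\tilde\pi$, both with positive action probabilities. The coordinates of $g=g_{\kappa,\kappa,1}$ satisfy*
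$$g_{z,+}=-g_{z,-}=\frac{d_\rho(z)\,\pi(+\mid z)\,\pi(-\mid z)}{1-\gamma}\,\Delta(z),\tag{9}$$
*where $d_\rho(z)\ge1/4$ is the marginal of agent $i$'s state, and*
$$\Delta(z)\ge\frac{\gamma^2b_\kappa c_\kappa}{2}\prod_{k<\kappa}(1-c_k^2)-4\eta.\tag{10}$$

**Proof.** The softmax score gives (9) with $\Delta(z)=\mathbb E_{d_\rho}[q(x,+)-q(x,-)\mid z]$. The reset gives $d_\rho(z)\ge1/4$. We prove (10) in three steps.

*Step 1: the critic's belief.* Up to repeated coordinates, the neighborhood state is
$$x_t=\big(y_t,(f_{t-1}^k)_{k\le\kappa}\big),\qquad y_t=\big(z_{t-1},z_t,(f_t^k)_{k<\kappa},\xi_{t+1},\dots,\xi_{t+L}\big).\tag{11}$$
The bit $f_t^\kappa$ is unobserved. Put $\bar a(z)=\sum_aa\,\tilde\pi(a\mid z)$ and $u_t=\mathbb E[\sigma_t\mid(f_t^k)_{k<\kappa}]$.

In the stationary process under $\tilde\pi$, the packet $\xi_t$ is independent of $z_{t-1}$ and the other packets, taken jointly. Given all packets and $z_{t-1}$, the probability of $z_t=z'$ is $\big(2+z'(\sigma_t+\bar a(z_{t-1}))\big)/4$. The action $a_t$ depends only on $z_t$. Bayes' rule therefore gives
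$$\mathbb E[f_t^\kappa\mid x_t,a_t]=\phi(y_t):=c_\kappa\Big(u_t+\frac{z_t(1-u_t^2)}{2+z_t(\bar a(z_{t-1})+u_t)}\Big).\tag{12}$$

*Step 2: the fixed point.* Given the global state and $a_t$, the law of $(y_{t+1},a_{t+1})$ depends only on $(y_t,a_t)$. Using this and (12), direct substitution shows that the solution of (2) is
$$q(x_0,a_0)=\sum_{k\le\kappa}b_kf_{-1}^k+\mathbb E_{\tilde\pi}\Big[\sum_{t\ge0}\gamma^t\Big(-\eta a_t+\gamma\sum_{k<\kappa}b_kf_t^k+\gamma b_\kappa\phi(y_t)\Big)\ \Big|\ y_0,a_0\Big].\tag{13}$$

*Step 3: the effect of the action.* Under $d_\rho$, the listed packets are i.i.d. and independent of the other coordinates of (11). To compute $\Delta(z)$, we may thus fix $z_0=z$, draw $\xi_1,\xi_2,\dots$ afresh, and compare (13) for $a_0=+1$ and $a_0=-1$.

The bits $f_t^k$ and the term $\phi(y_0)$ do not depend on $a_0$. For $t\ge2$, the law of $(z_t,\xi_t)$ given $z_{t-1}$ is the stationary one. Since $f_t^\kappa$ is centered and independent of $z_{t-1}$, (12) then gives $\mathbb E\phi(y_t)=0$ for either action.

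For the costs, write $\bar a(z)=p_0+p_1z$, where $|p_1|\le1$. Since $\mathbb Ez_{t+1}=\frac12\mathbb Ea_t$, the two values of $\mathbb Ea_t$ differ by $2(p_1/2)^t$. The costs contribute $-2\eta/(1-\gamma p_1/2)\ge-4\eta$.

Only $\gamma^2b_\kappa\phi(y_1)$ remains. The action overwrites $z_1$ with probability $1/2$, independently of $u_1$. By (12), this term contributes
$$\frac{\gamma^2b_\kappa c_\kappa}2\,\mathbb E\frac{4(1-u_1^2)}{4-(\bar a(z)+u_1)^2}\ \ge\ \frac{\gamma^2b_\kappa c_\kappa}2\,\mathbb E(1-u_1^2).$$
Let $p_\pm$ be the laws of $(f_1^k)_{k<\kappa}$ given $\sigma_1=\pm1$. Jensen's inequality and the factorization of the Hellinger affinity over products (Kakutani, 1948) give
$$\mathbb E(1-u_1^2)\ge\Big(\mathbb E\sqrt{1-u_1^2}\Big)^2=\Big(\sum_f\sqrt{p_+(f)p_-(f)}\Big)^2=\prod_{k<\kappa}(1-c_k^2).\qquad\square$$

**Remark 1** Take the path $0,\dots,\kappa+1$ with $i=0$, $I=\{\kappa\}$ and $c_\kappa=1$. A packet is then just the bit $\sigma_t$. In place of its list, agent $j\in\{1,\dots,\kappa\}$ can store $\sigma_{t+\min(j,\kappa+1-j)}$. A middle agent generates these bits and sends them in both directions, keeping one further bit in advance if $\kappa$ is even. The neighborhood state still has the form (11), so Lemma 3 holds with at most three bits per agent.

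### A.4 Proofs of Theorem 2 and Corollary 1

Use the construction with $I=\{k:c_k>0\}$, $\eta=0$ and the uniform policy. No reward depends on the actions, so $\nabla J=\nabla J_\kappa=0$. Since $\prod_k(1-c_k^2)\ge1-\sum_kc_k^2\ge1/2$, Lemma 3 gives $\Delta(z)\ge\gamma^2b_\kappa c_\kappa/4$ for $\kappa\in I$. By symmetry, $d_\rho(z)=1/2$. Each of the four coordinates in (9) thus has absolute value at least $\gamma^2b_\kappa c_\kappa/(32(1-\gamma))$. This proves Theorem 2.

For the lower bound in Corollary 1, choose $c_\kappa=b_\kappa^{-1}(2\sum_{k\in I}b_k^{-2})^{-1/2}$ on $I$ and zero elsewhere, and use $16\sqrt2<23$. For the upper bound, the random radius has mean squared bias $\sum_I\beta_\kappa^{-2}\mathcal B_\kappa^2\big/\sum_I\beta_\kappa^{-2}$. Theorem 1 bounds the numerator, and the minimum is at most the root mean square. $\square$

### A.5 Proof of Theorem 3

Use the same rewards for all objectives, with $\eta=\gamma_{\min}^2/16$.

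(i) On the planar grid, $b_\kappa=4\kappa$. Take $I=\{1,\dots,K\}$ and $c_\kappa=1/(2\kappa)$, so that $\sum_\kappa c_\kappa^2\le\pi^2/24<1/2$. For every radius, objective and pair of policies, (10) gives
$$\Delta^m(z)\ge\gamma_m^2/2-4\eta\ge4\eta.\tag{14}$$
By (9), update (5) increases $\theta_{i,z,+}-\theta_{i,z,-}$ by at least $2\eta\alpha_t\pi(+\mid z)\pi(-\mid z)$, whatever the weights. If this nondecreasing sequence were bounded, the product of probabilities would stay bounded away from zero, contradicting $\sum_t\alpha_t=\infty$. Hence $\pi(+\mid z)\to1$ for both values of $z$.

The only reward affected by the policy is $-\eta a_t$, and both values of $z$ are visited. Always playing $+1$ is therefore the unique minimizer of every objective.

(ii) For each agent $i$ in an even row, consider the shortest path
$$i,\quad i+(0,1),\quad i+(1,1),\quad\dots,\quad i+(\kappa,1).$$
Run an independent copy of the construction on each such path, with $I=\{\kappa\}$ and $c_\kappa=1$. Each agent's state collects its coordinates from all copies. An agent in an even row belongs to only one copy. An agent in an odd row is rewarded in exactly one copy. Thus all rewards lie in $[-1,1]$.

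Fix an acting agent $i$. For each copy, solve (2) using only that copy's coordinates and rewards inside $\mathcal N_i^\kappa$. By independence, the sum of these solutions solves (2) for the whole instance. Only the copy belonging to $i$ contributes a term depending on $a_i$, and its visible part is its path without the last vertex. Lemma 3 applies to this copy with $b_\kappa=1$ and an empty product, so (14) holds.

As in (i), every acting agent converges to playing $+1$. Switching all $N/2$ of them to $-1$ raises $J^m$ by $\eta/(1-\gamma_m)$. $\square$

### A.6 Proof of Theorem 4

(i) Lemmas 1 and 2 give
$$\|g_{\kappa,\kappa',n}-\nabla J_{\kappa'}\|_2\le\frac{\sum_{d(j)\le\kappa'}\gamma^{\kappa+n+1-d(j)}}{(1-\gamma)^2\sqrt{1-\gamma^{2n}}},\qquad\|\nabla J_{\kappa'}-\nabla J\|_2\le\frac{\sum_{d(j)>\kappa'}\gamma^{d(j)+1}}{(1-\gamma)^2}.$$
Add these bounds, noting that $1-\gamma^{2n}\ge1-\gamma$ and that $d(j)\le\kappa'$ exactly when $d(j)\le\kappa+n-d(j)$.

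(ii) We construct two instances, indexed by $\tau=\pm1$. Let $(\chi_t)$ consist of $2\ell+1$ interleaved independent stationary Markov chains on $\{\pm1\}$, with
$$\mathbb E[\chi_{t+2\ell+1}\mid\chi_t]=\tau\chi_t/2.$$
Any $2\ell+1$ consecutive bits are independent and uniform. One agent of $C'$ generates this sequence sufficiently far in advance, remembering its latest $2\ell+1$ bits. Lists as in Appendix A.3 distribute it inside $C'$, so that every agent of $C'$ holds $\chi_{t+\kappa+1}$ at time $t$.

Only agent $i$ has a choice of action, and it plays $a_t\in\{\pm1\}$ uniformly. At time $t$, each agent of $W$ at distance $k$ stores
$$\big(\chi_{t+k},\ a_{t-k-1}\chi_{t-k-1}\big).$$
The first coordinate is copied inward along $W$. The second is created by agent $i$ and copied outward. Each of the $w_\ell$ agents of $W$ at distance $\ell$ receives the product of its two coordinates. All other rewards are zero, and agents outside $W\cup C'$ have a single state.

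The observations in $\mathcal N_i^\kappa$ at times $0,\dots,n$ are a fixed function of
$$\chi_0,\dots,\chi_{\kappa+n},\qquad a_0,\dots,a_n,\qquad(a_t\chi_t)_{-\kappa-1\le t\le-1}.$$
Since $\kappa+n\le2\ell$ and the actions are i.i.d. uniform and independent of $\chi$, these bits are independent and uniform in both instances. An $(n,\kappa)$-estimator therefore returns the same vector on both.

Agent $i$ has four equally likely states, and the $(s,+)$ coordinate of $\psi_0$ is $\mathbf 1\{s_{i,0}=s\}\,a_0/2$. A rewarded agent receives $a_{t-\ell-1}\chi_{t-\ell-1}\chi_{t+\ell}$ at time $t$. Thus only $t=\ell+1$ contributes to (1), and
$$(\nabla J)_{s,+}=-(\nabla J)_{s,-}=\frac{\tau\,w_\ell\gamma^{\ell+1}}{16(1-\gamma)}.$$
The two gradients are opposite, and each has norm $\sqrt8\,w_\ell\gamma^{\ell+1}/(16(1-\gamma))$. Any vector is at least this far from one of them, and $\sqrt8/16>1/6$.

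Finally, $w_\ell=1$ on a path. On a grid with $D\ge2$, the complement of $\mathcal N_i^\kappa$ is connected, so $w_\ell$ is the size of the whole sphere of radius $\ell$. In both cases $w_\ell=\Theta(\ell^{D-1})$, and the sum in (i) is
$$O\Big(\gamma^\ell\sum_{p\ge0}(\ell+p)^{D-1}\gamma^p\Big)=O(\ell^{D-1}\gamma^\ell).$$
Since $\ell=\Theta(\kappa)$, the two bounds match. $\square$
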